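# Compact Formulations for Multi-depot Routing Problems: Theoretical Comparisons by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-depot routing problems, path elimination constraints keep a vehicle from finishing at a depot other than its own. Bektaş, Gouveia and Santos (2020) ordered the linear programming relaxations of several such systems in four propositions, each with a separate proof. This paper derives all four, with the same hypotheses and conclusions, from one lemma on weighted averages. After division by the arc variables, the three arc-based systems become a single system with labels in three different convex sets. Two of the propositions then hold because affine maps preserve averages, and the other two because convex sets contain the averages of their points. We also show that the lifted client-depot assignment system gives a bound at least as strong as the lifted node current system, for costs that depend only on the arc and depot variables.

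Keywords: vehicle routing; multi-depot; path elimination; linear programming relaxation; convexity.

## 1 Introduction

Multi-depot routing problems (MDRPs) ask for cheapest routes that together visit every client, each route beginning and ending at the same depot. The depots to be used are given in the Fixed-MDRP (F-MDRP) and are part of the decision in the Location-MDRP (L-MDRP).

A formulation for either variant needs subtour elimination constraints, which exclude circuits without a depot, and path elimination constraints, which exclude paths between different depots. Compact constraints of the second kind record the depot that each client or arc belongs to. Albareda-Sambola et al. (2005) and Bektaş (2012) use a variable for each arc and depot, whereas Burger et al. (2018) attach a number, called a current, to each node. Bektaş et al. (2020) strengthen the node current constraints, introduce arc currents and adapt client-depot assignment variables to the MDRP. Arc labels are also used by Aguayo et al. (2022).

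The main theoretical result of Bektaş et al. (2020) is a hierarchy of these systems, given by their Propositions 1–4. With the names recalled in Section 3, it reads

$$\text{3I}\iff\text{3I}^+\Longrightarrow\text{ARC}\Longrightarrow\text{NODE},\qquad \text{3I}^+\Longrightarrow\text{GCDA}.$$

Their proof, the only one we know of, consists of four arguments: the construction and verification of a residual flow, estimates on sums of currents, an aggregation of conservation equations, and a chain of inequalities over subsets of depots. Our aim is to replace them with one short argument, in the spirit of the proof by Velednitsky (2017) of a classical comparison for the traveling salesman problem. This paper (i) identifies ARC, 3I and 3I$^+$ as the same system written over three convex sets, (ii) deduces the four propositions from one elementary lemma on that system, and (iii) corrects and strengthens a further comparison that Bektaş et al. (2020) discuss informally.

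Several ingredients come from earlier work. The substitutions in Propositions 2–4 are those of Bektaş et al. (2020). So are the ideas of giving unassigned flow to a single depot and of cancelling the arc shared by two clients. Scaling a convex set by a fractional variable is standard in disjunctive programming (Balas 1998). Marcucci et al. (2024) combine this scaling with vector flow conservation and weighted averages at the nodes to model shortest paths in graphs of convex sets. What we add is the observation that, in these terms, Propositions 1 and 3 are one statement and Propositions 2 and 4 are another.

Section 2 fixes the notation. Section 3 gives the formulations and the proofs, Section 4 covers additional constraints, and Section 5 concludes.

## 2 A generic formulation

Let $D=\{1,\dots,m\}$ be the set of depots, $C$ the set of clients and $V=D\cup C$. The arc set $A$ is the disjoint union of

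$$A^C=\{(i,j): i,j\in C,\ i\ne j\}\quad\text{and}\quad A^d=\{(d,i),(i,d): i\in C\},\quad d\in D.$$

The variable $x_a$ indicates the use of arc $a$, and $y_d$ the use of depot $d$. An unavailable arc is modeled by fixing $x_a=0$. Sums over $j$ run over the nodes for which the arc concerned lies in $A$. All the relaxations below contain the assignment constraints

$$\sum_j x_{dj}=\sum_j x_{jd}=y_d\qquad\forall d\in D \tag{1}$$

$$\sum_j x_{ij}=\sum_j x_{ji}=1\qquad\forall i\in C \tag{2}$$

$$0\le x_a\le1,\quad 0\le y_d\le 1\qquad\forall a\in A,\ \forall d\in D. \tag{3}$$

These describe the L-MDRP, and the F-MDRP also fixes each $y_d$ to 1. Throughout Section 3, $(x,y)$ is an arbitrary solution of (1)–(3).

## 3 Path elimination constraints

Section 3.1 restates the systems of Bektaş et al. (2020), and Section 3.2 compares them. We write $e_1,\dots,e_m$ for the unit vectors of $\mathbb R^m$ and use the two simplices

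$$\Delta=\Big\{q\in\mathbb R^m_{+}:\sum_{d\in D} q_d=1\Big\},\qquad \Delta_0=\Big\{q\in\mathbb R^m_{+}:\sum_{d\in D} q_d\le1\Big\}.$$

### 3.1 Formulations

#### 3.1.1 Node current formulations

The NODE system has a current $k_i$ for each client:

$$1+(d-1)x_a\le k_i\le m-(m-d)x_a\qquad\forall d\in D,\ \forall i\in C,\ \forall a\in\{(d,i),(i,d)\} \tag{4}$$

$$|k_i-k_j|\le(m-1)(1-x_{ij})\qquad\forall (i,j)\in A^C. \tag{5}$$

Its lifted version NODE-DL replaces (5) with

$$|k_i-k_j|\le(m-1)(1-x_{ij}-x_{ji})\qquad\forall (i,j)\in A^C. \tag{6}$$

#### 3.1.2 Arc current formulation

The ARC system has a current $g_a$ for each arc:

$$g_a=d\,x_a\qquad\forall d\in D,\ \forall a\in A^d \tag{7}$$

$$\sum_j g_{ji}=\sum_j g_{ij}\qquad\forall i\in C \tag{8}$$

$$x_a\le g_a\le m\,x_a\qquad\forall a\in A^C. \tag{9}$$

#### 3.1.3 Client-depot assignment formulations

The GCDA system has a vector $v^i=(v^i_1,\dots,v^i_m)$ for each client:

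$$x_a\le v^i_d\qquad\forall d\in D,\ \forall i\in C,\ \forall a\in\{(d,i),(i,d)\} \tag{10}$$

$$v^i\in\Delta\qquad\forall i\in C \tag{11}$$

$$\sum_{d\in D'}(v^i_d-v^j_d)\le1-x_{ij}\qquad\forall D'\subseteq D,\ \forall (i,j)\in A^C. \tag{12}$$

The compact system CDA keeps (12) only for $|D'|=1$. Its lifted version CDA-DDL replaces (12) with

$$|v^i_d-v^j_d|\le1-x_{ij}-x_{ji}\qquad\forall d\in D,\ \forall (i,j)\in A^C. \tag{13}$$

#### 3.1.4 Arc-depot assignment formulations

The 3I system has a variable $z^d_a$ for each depot $d$ and each arc $a\in A^C\cup A^d$. We set $z^d_a=0$ on the arcs of the other depots and write $z_a=(z_a^1,\dots,z_a^m)$. The constraints are then

$$\sum_j z^d_{dj}=\sum_j z^d_{jd}=y_d\qquad\forall d\in D \tag{14}$$

$$z_a=x_a\,e_d\qquad\forall d\in D,\ \forall a\in A^d \tag{15}$$

$$\sum_j z_{ji}=\sum_j z_{ij}\qquad\forall i\in C \tag{16}$$

$$z_a\ge0,\quad\sum_{d\in D}z^d_a\le x_a\qquad\forall a\in A^C. \tag{17}$$

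The 3I$^+$ system requires equality in the last inequality. In both systems (14) follows from (1) and (15), so it can be ignored.

### 3.2 Theoretical comparisons of formulations

Let $P\subseteq\mathbb R^n$ be a convex set in which a point $p_d$ is chosen for each depot. A *labeling in $P$* gives each arc a label $\ell_a\in P$, with $\ell_a=p_d$ for $a\in A^d$, such that

$$\sum_j x_{ji}\,\ell_{ji}=\sum_j x_{ij}\,\ell_{ij}\qquad\forall i\in C. \tag{18}$$

By (2) and (3), each side is a weighted average of labels. We denote the common value by $\mu_i$, and note that $\mu_i\in P$.

The solutions of the three arc-based systems are exactly those obtained from labelings as follows.

| System | $P$ | $p_d$ | Variables |
|---|---|---|---|
| ARC | $[1,m]$ | $d$ | $g_a=x_a\ell_a$ |
| 3I | $\Delta_0$ | $e_d$ | $z_a=x_a\ell_a$ |
| 3I$^+$ | $\Delta$ | $e_d$ | $z_a=x_a\ell_a$ |

Indeed, (9) and the two versions of (17) say that the variable of an arc $a\in A^C$ is $x_a$ times a point of $P$. This includes the case $x_a=0$, where the variable vanishes and any label will do. Constraints (7) and (15) prescribe the labels on $A^d$, and (8) and (16) become (18).

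**Lemma 1.** *Let $\ell$ be a labeling in $P$.*

*(a) If $\varphi$ is an affine map from $P$ into a convex set $Q$, then the labels $\varphi(\ell_a)$ form a labeling in $Q$ with depot points $\varphi(p_d)$.*

*(b) If arc $a$ enters or leaves client $i$, then*

$$\mu_i=x_a\ell_a+(1-x_a)\,r\quad\text{for some } r\in P. \tag{19}$$

*Consequently, for each $(i,j)\in A^C$,*

$$\mu_i-\mu_j=(1-x_{ij})(r-r')\quad\text{for some } r,r'\in P. \tag{20}$$

*Proof.* For (a), apply $\varphi$ to (18), recalling that affine maps preserve weighted averages. For (b), take the side of (18) that contains $a$. The other arcs on that side have total weight $1-x_a$. Let $r$ be the weighted average of their labels, or any point of $P$ if $x_a=1$. This gives (19), and subtracting its instances at the two ends of $(i,j)$ gives (20). □

The next four propositions are numbered as in Bektaş et al. (2020).

#### 3.2.1 Comparison of the two arc-depot assignment formulations

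**Proposition 1.** *A solution $(x,y)$ of (1)–(3) extends to a solution of 3I if and only if it extends to a solution of 3I$^+$. The two relaxations therefore have the same value for every objective that depends only on $x$ and $y$.*

*Proof.* Every solution of 3I$^+$ solves 3I. For the converse, apply Lemma 1(a) to $\varphi(q)=q+(1-\sum_d q_d)\,e_1$, which maps $\Delta_0$ into $\Delta$ and fixes each $e_d$. □

#### 3.2.2 Comparison of the node current and the arc current formulations

**Proposition 2.** *Under (1)–(3), if $g$ satisfies ARC, then $k_i=\sum_j g_{ji}$ satisfies NODE.*

*Proof.* Here $P=[1,m]$ and $k_i=\mu_i$. Equation (19) with $\ell_a=d$ and $1\le r\le m$ gives (4). Equation (20) with $|r-r'|\le m-1$ gives (5). □

#### 3.2.3 Comparison of the arc current and the arc-depot assignment formulations

**Proposition 3.** *Under (1)–(3), if $z$ satisfies 3I$^+$, then $g_a=\sum_d d\,z^d_a$ satisfies ARC.*

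*Proof.* Apply Lemma 1(a) to $\varphi(q)=\sum_d d\,q_d$, which maps $\Delta$ into $[1,m]$ and $e_d$ to $d$. The resulting currents are $x_a\varphi(\ell_a)=g_a$. □

#### 3.2.4 Comparison of the client-depot assignment and the arc-depot assignment formulations

**Proposition 4.** *Under (1)–(3), if $z$ satisfies 3I$^+$, then $v^i=\sum_j z_{ji}$ satisfies GCDA.*

*Proof.* Here $P=\Delta$ and $v^i=\mu_i$, so (11) holds. Equation (19) with $\ell_a=e_d$ and $r\ge0$ gives (10). Equation (20) with $\big|\sum_{d\in D'}(r_d-r'_d)\big|\le1$ gives (12). □

Since the last bound is on an absolute value, it also gives (12) with $x_{ji}$ in place of $x_{ij}$. The proof of the hierarchy stated in Section 1 is now complete.

#### 3.2.5 Comparison of the node current and the client-depot assignment formulations

In an informal discussion, Bektaş et al. (2020, Section 4.2.4) state one more implication. It goes from CDA-DDL to the system NODE-DL$^-$, obtained from NODE-DL by replacing the factor $m-1$ in (6) with $m$. They use the substitution $k_i=\sum_d d\,v^i_d$, which does not work in general.

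To see this, take $m=5$, $C=\{i,j\}$ and $x_{ij}=x_{ji}=1/4$. Put $x_a=3/8$ on the arcs between $i$ and depots 4 and 5, and on those between $j$ and depots 1 and 2. Put $x_a=0$ elsewhere and define $y$ by (1). Then (1)–(3) hold, and $v^i=(e_4+e_5)/2$ and $v^j=(e_1+e_2)/2$ satisfy CDA-DDL. However, $k_i-k_j=3$, while $m(1-x_{ij}-x_{ji})=5/2$.

A nonlinear substitution gives the implication, and does so with the stronger factor $m-1$.

**Proposition 5.** *Under (1)–(3), if $v$ satisfies CDA-DDL, then $k_i=1+\max_{t\in D}(t-1)v^i_t$ satisfies both NODE-DL and NODE-DL$^-$.*

*Proof.* By (11), for every $d\in D$,

$$1+(d-1)v^i_d\ \le\ k_i\ \le\ 1+\sum_{t\in D}(t-1)v^i_t\ =\ m-\sum_{t\in D}(m-t)v^i_t\ \le\ m-(m-d)v^i_d .$$

Together with (10), this gives (4). Two maxima differ by at most the largest difference between corresponding terms, so $|k_i-k_j|\le(m-1)\max_t|v^i_t-v^j_t|$. Now (13) gives (6). It also shows that $1-x_{ij}-x_{ji}\ge0$, so the factor $m-1$ may be increased to $m$. □

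#### 3.2.6 Summary

For the F-MDRP, the L-MDRP and any objective to be minimized that depends only on $x$ and $y$, the values of the linear programming relaxations satisfy

$$\mathrm{LP}(\text{NODE})\le \mathrm{LP}(\text{ARC})\le \mathrm{LP}(\text{3I}^+)=\mathrm{LP}(\text{3I}),$$

$$\mathrm{LP}(\text{GCDA})\le \mathrm{LP}(\text{3I}^+),\qquad \mathrm{LP}(\text{NODE-DL})\le \mathrm{LP}(\text{CDA-DDL}).$$

A lifted or generalized system also implies the system it was built from, as one sees by discarding constraints or non-negative terms. Thus NODE-DL implies NODE, and both CDA-DDL and GCDA imply CDA.

## 4 Extensions to a more general case

None of the proofs changes $(x,y)$. The comparisons therefore remain valid when the same further constraints are added to both models, provided that these do not involve $k$, $g$, $v$ or $z$. This covers the subtour elimination constraints of Bektaş et al. (2020) and their capacitated versions. The bounds on $y$ are never used, so the comparisons also hold with several vehicles at each depot. Both extensions noted in that work are thus retained.

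## 5 Concluding remarks

This paper obtained the four comparison results of Bektaş et al. (2020) from the fact that the degree constraints at a client are the weights of an average. Comparisons between two arc-based systems come from an affine change of labels. Comparisons between an arc-based and a client-based system come from separating one term of the average. The lemma holds for every convex set of labels, so it applies without further work to other encodings of the depots, such as vertices of a cube of dimension $\lceil\log_2 m\rceil$. Whether such encodings are useful in computation remains to be tested.
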